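# Data-Independent Noise Protects Markov and Positive Hidden Markov Time Series from Statistical Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows the statistics of $n$ users can match anonymized time series to their owners. For two-state i.i.d. data, vanishing noise with a secret rate prevents this however long the adversary watches. For data with memory that noise fails, and Takbiri, Houmansadr, Goeckel and Pishro-Nik asked how to repair it. We show that the repair needs no knowledge of the source. The noise can be drawn in advance, independently of the data, from a law that depends only on the alphabet size and the noise level $a$.

We consider stationary finite-alphabet sources whose parameters have a density in an analytic family with $d$ identifiable dimensions. For irreducible aperiodic Markov chains, an explicit burst noise gives perfect privacy against infinitely many observations whenever $na^d\to\infty$. For hidden Markov sources satisfying a positivity condition, which include positive Markov chains of every order, a single noise that only overwrites samples does so at $a=n^{-1/d+\beta}$, for every $0<\beta<1/d$. The first rate is optimal in order and the second in exponent, even among per-user mechanisms that know the profile and the whole trace. Finally, when all transition probabilities of the Markov chain are free and observation is unlimited, small noise of finite dependence range always fails. This rules out the previously suggested repair of redrawing the noise rate periodically.

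## I. Introduction

Services that collect location, health or power-consumption traces commonly protect them in two ways. Anonymization replaces names by pseudonyms, and obfuscation alters a small fraction of the samples. Both can be defeated by comparing the statistics of each trace with known user profiles.

Montazeri et al. [2] introduced perfect privacy for this setting. They showed that anonymization alone provides it when the number $m$ of observations per user is polynomially smaller than $n^{2/d}$, where $d$ is the number of parameters in a profile. Takbiri et al. [1] added obfuscation. In their mechanism, each user draws a secret error probability $R_u\le a_n$ and passes the data through a symmetric channel. For two-state i.i.d. data, a noise level polynomially larger than $1/n$ then gives perfect privacy for *every* $m$. The mechanism is attractive because users need not know their own statistics, estimate anything, or buffer any data.

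For Markov chains, [1] proves only a converse. It also shows by example that memory lets the adversary separate the source from the noise. Its authors ask how the obfuscation should be modified, and suggest redrawing $R_u$ periodically [1, Sec. VI-A]. There is reason to doubt that any noise independent of the data could work. In related models, dependence in a signal makes it identifiable under i.i.d. noise of completely unknown distribution [11].

Later work treats dependent users [3] and adversaries who learn profiles from training data [4]. Guan et al. [5] construct data-independent noise against an adversary who searches for a fixed pattern, which is a different attack from statistical matching. Distribution privacy [6] and profile-based privacy [7] hide the law behind a single report, with guarantees that weaken under repetition. The model randomization of [8] hides a parameter of a time series with a filter that uses the true parameter. Recent mechanisms for Markov sources [9], [10] protect states or trajectories of a chain with a known transition matrix. We are not aware of an earlier data-independent noise of vanishing level that hides the profile of a Markov source from unlimited observation.

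This paper constructs such noise. Its idea is that a small change of the source can be cancelled exactly, for all time, by a change in the secret parameters of the noise. For two-state chains, the identity behind our first construction is the interval representation of Forsström, Gantert and Steif [12, Thm. 3.1], with signed weights as in their Lemma 2.12. We extend it to arbitrary alphabets and transition graphs. Hidden Markov sources need a different construction, in which we use the zero-free induction familiar from cluster expansions (see [13]).

### A. Summary of the Results

The sources and the dimension $d$ are defined in Section II. For the Markov model of [1], with $r$ states and edge set $E$, we have $d=|E|-r$.

| Source | Obfuscation | Regime | Outcome |
|---|---|---|---|
| Markov | one explicit data-independent noise | $na_n^d\to\infty$, any $m\le\infty$ | perfect privacy (Theorem 1) |
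| Positive hidden Markov | one data-independent overwriting noise | $a_n=cn^{-1/d+\beta}$, any $m\le\infty$ | perfect privacy (Theorem 2) |
| Either | any per-user mechanism | $na_n^d\to0$, $mn^{-2/d}\to\infty$ | no privacy (Theorem 3) |
| Markov, all transitions free | finite-range noise | $a_n\to0$, $m=\infty$ | no privacy (Theorem 4) |

Thus ignoring the data and the model costs nothing in the order of the noise for Markov chains, and nothing in its exponent for positive hidden Markov sources.

## II. Framework

There are $n$ independent users. User $u$ produces samples $X_u(1),X_u(2),\dots$ in $A=\{0,\dots,r-1\}$, where $r\ge2$.

*Data Samples Model:* The profiles $\theta_1,\dots,\theta_n$ are i.i.d. with a Lebesgue density on a connected open subset of a Euclidean space. A real-analytic map assigns a stochastic matrix $T(\theta)$ to each profile. Neither the density nor the map depends on $n$. We consider two models.

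- **(M) Markov.** $T(\theta)$ is a matrix on $A$ that is positive exactly on the edge set $E$ of an irreducible aperiodic graph. The trace is the stationary chain.
- **(H) Positive hidden Markov.** $T(\theta)$ is a matrix with positive entries on a finite set $B$, and $V$ is its stationary chain. The trace is the concatenation $\phi(V(1))\phi(V(2))\cdots$, for a fixed map $\phi:B\to A^g$ and $g\ge1$.

We call a stochastic matrix *admissible* if it has the support required by the model.

Model (H) contains Markov chains of any order $g$ with positive transition probabilities: let $V$ list the successive blocks of length $g$. It also contains hidden Markov models with positive emission probabilities and a fixed irreducible aperiodic hidden graph. For these, let $V$ record a block of $g$ outputs and the last hidden state, with $g$ large.

Let $p_x(\theta)$ be the probability that the trace begins with the word $x$. The *dimension* $d$ is the maximum over $\theta$ of the dimension of the span of all gradients $\nabla p_x(\theta)$. We assume $d\ge1$. If all transition probabilities in (M) are free, then $d=|E|-r$, since $T(i,j)=p_{ij}/p_i$. For the full i.i.d. model, $d=r-1$.

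*Obfuscation Model:* A *tape* is a random sequence of maps $F_k:A\to A$. Every user draws an independent copy, independently of all profiles and data, and reports
$$Z_u(k)=F_k(X_u(k)).$$
The tape has *level* $a$ if $P(F_k\ne\mathrm{id})\le a$ for all $k$. It is a *replacement tape* if each $F_k$ is the identity or a constant map. The mechanism of [1] is a tape: with probability $R_u$, it adds a uniform nonzero residue modulo $r$.

*Anonymization Model:* The observation $\mathbf Y$ lists the $n$ obfuscated traces, each of length $m=m(n)$, in uniformly random order. We allow $m=\infty$.

*Adversary Model:* The adversary knows $\mathbf Y$, all profiles $\boldsymbol\theta$, and the law of the tape, but not the tape's realization.

The following definitions are from [1], [2], with the conditioning on the profiles made explicit.

**Definition 1.** User 1 has *perfect privacy* if $I(X_1(k);\mathbf Y\mid\boldsymbol\theta)\to0$ as $n\to\infty$, for every $k$.

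**Definition 2.** User 1 has *no privacy* if, for every $k$, the adversary can estimate $X_1(k)$ with error probability tending to zero.

***Notation:*** We write $\|\cdot\|$ for the total variation norm of a signed measure (the $\ell^1$ norm on a finite set) and for the maximum row $\ell^1$ norm of a matrix. Also, $\mathrm{TV}(P,P')=\frac12\|P-P'\|$. The stationary law of $T$ is $\pi$, and $T^\infty$ is the matrix with every row equal to $\pi$. The law of one obfuscated trace, averaged over the tape, is $Q_T$.

We use the following consequence of coordinatewise coupling. If the coordinates of $w$ are independent and uniform on intervals of lengths $l_i$, then for a deterministic vector $\delta$,
$$\mathrm{TV}\big(\mathrm{Law}(w),\mathrm{Law}(w+\delta)\big)\le\sum_i|\delta_i|/l_i.\tag{1}$$
We also use Auerbach's lemma [14, Prop. 1.c.3]: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

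## III. Perfect Privacy Analysis: Markov Chain Model

We first reduce perfect privacy to a statement about two users.

**Lemma 1.** In model (M) or (H), suppose that $n\rho_n^d\to\infty$ and that, for every compact set $\mathcal K$ of admissible matrices,
$$\sup\{\mathrm{TV}(Q_T,Q_{T'}):T,T'\in\mathcal K,\ \|T-T'\|\le\rho_n\}\to0.$$
Then user 1 has perfect privacy, uniformly in $k$.

Lemma 1 is proved in Appendix A. It also recovers the anonymization threshold of [2]. On $\mathcal K$, the relative entropy between $m$ steps of two chains is $O(m\|T-T'\|^2)$. By Pinsker's inequality, both models have perfect privacy without noise when $mn^{-2/d}\to0$.

*The burst tape.* A *burst* has a position $s\in\mathbb Z$ and a type $\tau=(L,i,j)$, where $L\ge1$ and $i,j\in A$. It *blocks* symbol $i$ at time $s$, symbol $j$ at time $s+L$, and every symbol at the times strictly between. A user generates the tape as follows.

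1. For every type, draw an independent secret rate
$$w_{L,i,j}\sim\mathrm{Uniform}\Big[0,\frac{a}{r^2(L+1)^3}\Big].$$
2. Independently for every $\tau$ and $s$, place a burst with probability $1-e^{-w_\tau}$.
3. Let $F_k$ send the symbols blocked at time $k$ to $0$ and fix the others.

A blocked symbol is reported as an ordinary $0$, with no erasure mark. The tape has level $a$, because
$$\sum_{L,i,j}(L+1)w_{L,i,j}\le a\sum_{L\ge1}(L+1)^{-2}<a.$$

**Theorem 1.** For every irreducible aperiodic graph on $A$ and every compact set $\mathcal K$ of admissible matrices, there is a constant $C$ such that the burst tape satisfies
$$\mathrm{TV}(Q_T,Q_{T'})\le C\,\frac{\|T-T'\|}{a}\tag{2}$$
for all $T,T'\in\mathcal K$, $a\in(0,1]$ and $m\le\infty$. Consequently, in model (M), if

- $m=m(n)$ is arbitrary, and
- $na_n^d\to\infty$,

then user 1 has perfect privacy.

**Intuition behind the Proof of Theorem 1:** We describe a process by the probabilities of seeing prescribed nonzero symbols at prescribed times. The bursts multiply these probabilities by an exponential that is linear in $w$. The probabilities of a Markov chain have the same form, with signed rates $\nu(T)$. The output therefore reveals only $w-\nu(T)$. The rates $\nu(T)$ decay exponentially in $L$, so the polynomially decaying secret rates can hide changes in all of them at once.

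**Proof of Theorem 1:** It suffices to treat $m=\infty$. A *pattern* is a finite set $\sigma=\{(t_1,i_1),\dots,(t_p,i_p)\}$ with $t_1<\dots<t_p$ and all $i_l\ne0$. A trace *displays* $\sigma$ if it equals $i_l$ at each time $t_l$. By inclusion–exclusion, the probabilities of these events determine the law of a trace.

Let $h_\tau(\sigma)\le p(L+1)$ be the number of positions at which a burst of type $\tau$ blocks some element of $\sigma$. The output displays $\sigma$ exactly when the input does and no such burst occurs. Hence
$$P(Z\text{ displays }\sigma\mid w)=P(X\text{ displays }\sigma)\exp\Big(-\sum_\tau w_\tau h_\tau(\sigma)\Big).\tag{3}$$

For $i,j\ne0$, the number $h_{1,i,0}(\sigma)$ counts the indices $l$ with $i_l=i$. Moreover,
$$h_{L,i,0}+h_{L,0,j}-h_{L,i,j}-h_{L,0,0}
=\#\{l:t_{l+1}-t_l=L,\ i_l=i,\ i_{l+1}=j\}.\tag{4}$$
To verify (4), fix a position $s$. If $\sigma$ has an element strictly between $s$ and $s+L$, all four bursts block it and the contribution is zero. Otherwise, the contribution is one if $\sigma$ contains both $(s,i)$ and $(s+L,j)$, and zero if not.

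For $i,j\ne0$, put $\Gamma_{L,i,j}=\log(T^L(i,j)/\pi(j))$ if $T^L(i,j)>0$, and $\Gamma_{L,i,j}=0$ otherwise. The Markov property gives
$$P(X\text{ displays }\sigma)=\chi(\sigma)\exp\Big(\sum_{l\le p}\log\pi(i_l)+\sum_{l<p}\Gamma_{t_{l+1}-t_l,\,i_l,\,i_{l+1}}\Big),$$
where $\chi(\sigma)\in\{0,1\}$ records whether the graph allows $\sigma$. In particular, $\chi$ does not depend on $T$. With $i$ and $j$ ranging over nonzero symbols, define
$$\nu_{L,i,j}=-\Gamma_{L,i,j},\qquad \nu_{L,i,0}=\sum_j\Gamma_{L,i,j}+\mathbf 1_{\{L=1\}}\log\pi(i),$$
$$\nu_{L,0,j}=\sum_i\Gamma_{L,i,j},\qquad \nu_{L,0,0}=-\sum_{i,j}\Gamma_{L,i,j}.$$

We next bound these rates. Some fixed power of $T$ has entries bounded below on $\mathcal K$. Thus $T^L-T^\infty=(T-T^\infty)^L$ has norm at most $Ce^{-cL}$, and the positive entries of $T^L$ are bounded below uniformly in $L$. On $\mathcal K$, the vector $\pi$ is Lipschitz in $T$ and bounded below. Telescoping the difference of two $L$th powers now gives
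$$|\nu_\tau(T)|\le Ce^{-cL},\qquad|\nu_\tau(T)-\nu_\tau(T')|\le CLe^{-cL}\|T-T'\|.\tag{5}$$

Combining (3) and (4), with all series absolutely convergent, we obtain
$$P(Z\text{ displays }\sigma\mid w)=\chi(\sigma)\exp\Big(-\sum_\tau\big(w_\tau-\nu_\tau(T)\big)h_\tau(\sigma)\Big).$$
So the law of the entire output depends on $(T,w)$ only through $w-\nu(T)$. By (1) and (5),
$$\mathrm{TV}(Q_T,Q_{T'})\le\frac{C\|T-T'\|}{a}\sum_{L\ge1}r^4(L+1)^3Le^{-cL},$$
which proves (2). Finally, choose $n^{-1/d}\ll\rho_n\ll a_n$ and apply Lemma 1. ∎

## IV. Perfect Privacy Analysis: Hidden Markov Model

In model (H), pattern probabilities no longer factor over consecutive pairs, and the mechanism cannot see the state. Nevertheless, it is enough to overwrite prearranged positions with prearranged symbols.

**Theorem 2.** For each $r$ and $a\in(0,1]$ there is a replacement tape of level $a$, depending on nothing else, with the following property. For every $B$, $g$ and $\phi$, every compact set $\mathcal K$ of positive stochastic matrices on $B$, and every $\eta>0$, the infinite outputs satisfy
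$$\lim_{a\to0}\ \sup\{\mathrm{TV}(Q_T,Q_{T'}):T,T'\in\mathcal K,\ \|T-T'\|\le a^{1+\eta}\}=0.\tag{6}$$
Consequently, in model (H), if

- $m=m(n)$ is arbitrary, and
- $a_n=cn^{-1/d+\beta}$ with $c>0$ and $0<\beta<1/d$,

then user 1 has perfect privacy.

**Intuition behind the Proof of Theorem 2:** Overwriting commutes with $\phi$, so we may design the noise for the hidden chain. An overwritten interval leaves a seam at each end, but a seam at a random location is nearly invisible. This lets us express the derivative of the source law as a signed combination of short overwrites. A first layer of noise is a random polynomial in these overwrites. Its coefficients absorb a change of source up to a very small error per block. Any nonzero error would eventually be detected, so a second layer removes the remainder exactly by adding secret amounts to the joint cumulants of the blocks.

**Proof of Theorem 2:** Fix a finite set $B$ and $\gamma,\eta\in(0,1)$. Let $\mathcal T$ be the convex set of stochastic matrices on $B$ with
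$$T(v,x)\ge\gamma\,T(v',x)\quad\text{for all }v,v',x.$$
Such matrices may have zero columns. They satisfy $T(v,x)\ge\gamma\pi(x)$, so they contract signed measures of mass zero by a factor $1-\gamma$. The main step is the following.

**Proposition 1.** For large $\ell$ there is a replacement tape on $B$, of level $O(\ell^{-1}\log^2\ell)$, whose infinite outputs on stationary chains satisfy $\mathrm{TV}(Q_T,Q_{T'})\to0$ as $\ell\to\infty$. The convergence is uniform over $T,T'\in\mathcal T$ with the same zero columns and $\|T-T'\|\le\ell^{-1-2\eta}$.

We prove the proposition in parts A and B and deduce the theorem in part C. Constants in parts A and B depend only on $B,\gamma,\eta$. Set
$$q=\lceil\log^2\ell\rceil,\qquad\kappa=\ell^{-\eta},\qquad J=\lceil(2|B|^2+4)/\eta\rceil.$$

### A. Matching the Law of One Block

A *mask* is an element of $(B\cup\{*\})^\ell$. It acts on a block in $B^\ell$ by overwriting the positions where it is not $*$. A signed measure $G$ on masks acts linearly on signed measures on blocks, and $\|G\mu\|\le\|G\|\|\mu\|$. Composition of masks defines a product of such measures. The *width* of $G$ is the largest number of positions overwritten by a mask in its support.

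Let $P_s$ be the law of $\ell$ steps of the stationary chain with matrix $T+s(T'-T)$, for $0\le s\le1$.

**Lemma 2.** There are $D\le q^C$ probability measures $G_1,\dots,G_D$ on masks, of width at most $Cq$ and depending only on $B,\gamma,\ell$, with the following property. For $T,T'\in\mathcal T$ with the same zero columns, there are continuous functions $\lambda_\alpha(s)$ such that
$$\sum_\alpha\lambda_\alpha=0,\qquad|\lambda_\alpha|\le C\ell\|T-T'\|,\qquad
\Big\|\frac{dP_s}{ds}-\sum_\alpha\lambda_\alpha(s)G_\alpha P_s\Big\|\le C\ell e^{-q/C}.$$

Lemma 2 is proved in Appendix B. Its error term is smaller than every fixed negative power of $\ell$.

For a word $\omega=\alpha_1\cdots\alpha_j$ over $\{1,\dots,D\}$, let $G_\omega=G_{\alpha_1}\cdots G_{\alpha_j}$. The empty word gives the identity. Draw independent secrets $\xi_\omega\sim\mathrm{Uniform}[0,1]$ for $1\le|\omega|\le J$, put $\xi_\emptyset=1$, and define
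$$w_\omega=\kappa^{|\omega|}\xi_\omega,\qquad K_w=\frac{\sum_{|\omega|\le J}w_\omega G_\omega}{\sum_{|\omega|\le J}w_\omega}.$$
This is a probability measure on masks, of width at most $CJq$.

**Lemma 3.** For $T,T'$ as in Proposition 1, two copies $w,w'$ of the secrets can be coupled so that, with probability $1-o(1)$,
$$\|K_wP_0-K_{w'}P_1\|\le\kappa^J.\tag{7}$$

*Proof.* Starting from $w(0)=w$, keep $w_\emptyset=1$ and solve
$$\frac{d}{ds}w_{\omega\alpha}=-\lambda_\alpha(s)\,w_\omega\qquad(|\omega|<J).$$
The sum of all weights is constant, because $\sum_\alpha\lambda_\alpha=0$. We have $|\lambda_\alpha|\le C\kappa^2$ and $d\xi_{\omega\alpha}/ds=-\lambda_\alpha\xi_\omega/\kappa$. Induction on word length gives $|\xi_\omega(s)-\xi_\omega(0)|\le2C\kappa$ and $|\xi_\omega(s)|\le2$ for large $\ell$.

The map $\xi(0)\mapsto\xi(1)$ is affine and triangular with unit diagonal, so it preserves volume. The total variation distance between the laws of $\xi(0)$ and $\xi(1)$ is therefore the probability that $\xi(1)$ leaves the unit cube. This is $O(D^J\kappa)=o(1)$. Hence we can arrange $w'=w(1)$ with probability $1-o(1)$.

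Let $e_s$ be the error term in Lemma 2. The differential equation cancels all products of length at most $J$, leaving
$$\frac d{ds}\sum_\omega w_\omega G_\omega P_s
=\sum_{|\omega|=J}\sum_\alpha w_\omega\lambda_\alpha G_{\omega\alpha}P_s+\sum_\omega w_\omega G_\omega e_s.$$
The norm of the right side is $O(D^{J+1}\kappa^{J+2}+\ell e^{-q/C})$, which is at most $\kappa^J$ for large $\ell$. Integrate, and divide by the sum of the weights, which is at least one. ∎

### B. Matching the Law of the Whole Trace

Divide time into blocks of length $\ell$, each followed by a guard interval of length $q$. The *first layer* overwrites every guard interval with a fixed symbol. It then applies an independent mask with law $K_w$ to each block, using the same $w$ throughout. Call the resulting blocks $U_1,U_2,\dots\in\Omega=B^\ell$.

Fix $T$ and $w$. For a finite nonempty set $S$ of block indices, let $\mu_S$ be the law of $(U_b)_{b\in S}$. Define the *cumulant measures* $c_S$ recursively by
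$$\mu_S=\sum_{\mathcal P\text{ a partition of }S}\ \bigotimes_{S'\in\mathcal P}c_{S'}.\tag{8}$$
The integral of $\prod_{b\in S}f_b(u_b)$ against $c_S$ is the joint cumulant of the variables $f_b(U_b)$. For $|S|\ge2$, it vanishes when one $f_b$ is constant, so summing out any coordinate of $c_S$ gives zero. By stationarity, $c_S$ is unchanged by translating $S$. Write $\langle S\rangle=\max S-\min S+1$.

**Lemma 4.** Let $\varepsilon=2560(1-\gamma)^q$, with $\ell$ large. If $|S|\ge2$ and all $|f_b|\le1$, then the joint cumulant of $(f_b(U_b))_{b\in S}$ has absolute value at most $\varepsilon^{\langle S\rangle-1}$.

Lemma 4 is proved in Appendix C.

Although $\Omega$ is exponentially large, these measures can be described in a space of polynomial dimension. For $x\in\Omega$, put
$$P_T^{v,v'}(x)=\mathbf 1_{\{x_1=v,\ x_\ell=v'\}}\prod_{t<\ell}T(x_t,x_{t+1}).$$
Let $\mathcal V$ be the span of all $G_\omega P_T^{v,v'}$, over $T\in\mathcal T$, $v,v'\in B$ and $|\omega|\le J$. As a function of $T$, the vector $P_T^{v,v'}$ is a polynomial with at most $\ell^{|B|^2}$ monomials. Thus, for large $\ell$,
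$$\dim\mathcal V\le(J+1)D^J|B|^2\ell^{|B|^2}\le\ell^{|B|^2+1}.$$

Let $\mathcal V_0$ be its subspace of mass zero, and let $N=\dim\mathcal V_0$. Summing over the first and last states of each block shows that $\mu_S\in\mathcal V^{\otimes S}$. By (8), the same holds for $c_S$. Hence $c_S\in\mathcal V_0^{\otimes S}$ for $|S|\ge2$. The difference of two one-block laws lies in $\mathcal V_0$.

Choose an Auerbach basis $e_1,\dots,e_N$ of $\mathcal V_0$, and write $e_{\mathbf i}=\bigotimes_{b\in S}e_{i_b}$ for $\mathbf i\in\{1,\dots,N\}^S$. By the Hahn–Banach theorem, the coordinate functionals of the basis are integrals of functions bounded by one. So Lemma 4 bounds every coordinate of $c_S$ in the basis $(e_{\mathbf i})$.

*The second layer.* Put $\beta_S=(4N\ell)^{-\langle S\rangle}$. For each translation class of sets $S$ and each $\mathbf i$, draw an independent secret $y_{S,\mathbf i}\sim\mathrm{Uniform}[-\beta_S,\beta_S]$. Define
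$$y_S=\sum_{\mathbf i}y_{S,\mathbf i}\,e_{\mathbf i},\qquad\bar y_S=\beta_S\sum_{\mathbf i}|e_{\mathbf i}|.$$
Then $\bar y_S+y_S$ is a nonnegative measure on $\Omega^S$, of mass $\beta_SN^{|S|}$.

Generate a Poisson process of points $(S,u)$, where $u\in\Omega^S$, with these intensities. A point *covers* the blocks in $S$. If block $b$ is covered by exactly one point, overwrite it with that point's $u_b$. If it is covered by several points, overwrite it with a fixed block. The probability that a given block is covered is at most
$$\sum_{j\ge1}j\,2^jN^j(4N\ell)^{-j}\le1/\ell.$$

**Lemma 5.** Given the secrets, the law of the output depends on $(T,w,y)$ only through the sums $(c_S+y_S)_S$.

*Proof.* Fix a finite window $\Lambda$ of blocks. The points meeting $\Lambda$ have finite intensity $\bar y+y$, and $y$ has total mass zero. Their law is therefore the Poisson law of intensity $\bar y$, convolved under superposition with the absolutely convergent signed measure $\sum_{j\ge0}y^{\otimes j}/j!$.

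Fix the $\bar y$-points and the sets $S_1,\dots,S_j$ of the $y$-points, and sum over the contents of the latter. Suppose a block of some $S_i$ lies outside $\Lambda$ or is covered by another point. Then the output on $\Lambda$ does not depend on that coordinate of the content. Summing out a coordinate of $y_{S_i}$ gives zero, so the term vanishes.

Only disjoint sets $S_i\subseteq\Lambda$ that avoid the $\bar y$-points remain. Let $\Psi$ be the linear operator on measures on $\Omega^\Lambda$ that applies the second layer with $y=0$. The output law on $\Lambda$ is then
$$\Psi\Big(\sum_{\{S_1,\dots,S_j\}\text{ disjoint in }\Lambda}y_{S_1}\otimes\dots\otimes y_{S_j}\otimes\mu_{\Lambda\setminus\bigcup_iS_i}\Big).$$
In this expression, too, a term vanishes whenever a $\bar y$-point overwrites a block of some $S_i$. By (8), the expression equals
$$\Psi\Big(\sum_{\mathcal P\text{ a partition of }\Lambda}\ \bigotimes_{S\in\mathcal P}(c_S+y_S)\Big).$$
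The operator $\Psi$ does not depend on $(T,w,y)$, and $\Lambda$ was arbitrary. ∎

Now couple $w,w'$ as in Lemma 3 and suppose that (7) holds. Let $c,c'$ be the cumulants for $(T,w)$ and $(T',w')$. By (1), (7) and Lemma 4, we can couple the second-layer secrets so that $y'=y+c-c'$, except with probability at most
$$4N^2\ell\,\kappa^J+\sum_{j\ge2}(8N^2\ell)^j\varepsilon^{j-1}.$$
The first term is at most $4/\ell$, by the choice of $J$. The series tends to zero because $\varepsilon$ is smaller than every fixed negative power of $\ell$. When both couplings succeed, Lemma 5 says that the two infinite outputs have the same conditional law. Thus $\mathrm{TV}(Q_T,Q_{T'})\to0$ uniformly.

Finally, shift the block structure by an independent uniform offset modulo $\ell+q$. By stationarity, this does not increase the total variation bound. Every time is now overwritten with probability at most $(q+CJq+1)/\ell$. This proves Proposition 1.

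### C. One Tape for All Models

Enumerate the countably many quadruples $(B_i,g_i,\phi_i,\gamma_i)$, where $B_i$ is an initial segment of the positive integers and $\gamma_i\in(0,1)$ is rational. Model $i$ consists of the stochastic matrices on $B_i$ with all entries at least $\gamma_i$. Every compact set in the theorem lies in one of these models.

We first combine models $1,\dots,j$. Let $g^*$ be a common multiple of $g_1,\dots,g_j$, and let $B^*$ be the disjoint union of the sets $B_i^{g^*/g_i}$. Define $\phi^*:B^*\to A^{g^*}$ by applying $\phi_i$ letter by letter on the $i$th component.

A matrix $T$ of model $i$ induces a chain of successive $(g^*/g_i)$-tuples on that component. Complete its transition matrix to a matrix $T^*$ on $B^*$ by using one fixed row of the component for all outside states. Then $T^*\in\mathcal T$ with $\gamma=\min_{i\le j}\gamma_i^{g^*}$. Its zero columns depend only on $i$, and $\|T^*-T'^*\|\le g^*\|T-T'\|$.

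Applying $\phi^*$ to the symbols of a replacement tape on $B^*$ gives a replacement tape on $A$ of the same level. Its output is the image under $\phi^*$ of the output on $B^*$, so total variation does not increase.

Apply Proposition 1 with $\eta_j=1/(10j)$ and $\ell=\lceil a^{-1-\eta_j}\rceil$. Since $(1+\eta_j)(1+2\eta_j)<1+1/j$, there is $\bar a_j>0$ with the following property. For $a\le\bar a_j$, the resulting tape has level $a$, and in each of the first $j$ models,
$$\|T-T'\|\le a^{1+1/j}\quad\Longrightarrow\quad\mathrm{TV}(Q_T,Q_{T'})\le1/j.$$
Choose the $\bar a_j$ strictly decreasing to zero. Use the $j$th construction for $a\in(\bar a_{j+1},\bar a_j]$, and the identity tape for $a>\bar a_1$. This proves (6).

For the privacy statement, take $\rho_n=a_n^{1+\eta}$ with $(1+\eta)(1-\beta d)<1$, and apply Lemma 1. ∎

## V. Converse Results: No Privacy Region

### A. Arbitrary Mechanisms

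The next theorem extends the frequency-matching converse of [1] to mechanisms that may use the profile and the entire trace.

**Theorem 3.** In model (M) or (H), let the users independently apply a common randomized map $(\theta_u,X_u)\mapsto Z_u$ with $P(Z_u(k)\ne X_u(k))\le a_n$ for all $k$. If

- $mn^{-2/d}\to\infty$, and
- $na_n^d\to0$,

then user 1 has no privacy.

*Proof.* We may assume $m<\infty$, by retaining $n^3$ samples otherwise. Appendix A gives $d$ words whose probability vector $\psi(\theta)$ has a density on $\mathbb R^d$. Let $\hat\psi_u$ be their empirical frequencies in $Z_u$, counted at starting positions $1,g+1,2g+1,\dots$. Take $g=1$ in model (M).

Choose $a_n+m^{-1/2}\ll\rho\ll n^{-1/d}$. Call $u$ *accurate* if $|\hat\psi_u-\psi(\theta_u)|\le\rho$. Call $u$ *isolated* if $|\psi(\theta_v)-\psi(\theta_u)|>2\rho$ for all $v\ne u$.

For each fixed profile, geometric mixing gives the clean frequencies variance $O(1/m)$. Obfuscation changes the frequencies by $O(a_n)$ in expectation. Hence user 1 is accurate with probability tending to one. By Lebesgue's differentiation theorem, $P(|\psi(\theta)-z|\le2\rho)=O(\rho^d)$ for almost every $z$. A union bound and dominated convergence show that user 1 is also isolated with probability tending to one.

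The adversary assigns to $u$ the trace whose frequencies are within $\rho$ of $\psi(\theta_u)$, if that trace is unique. For an accurate isolated user, this fails only if the frequencies of an inaccurate user fall in the same ball. The balls of isolated users are disjoint, so each inaccurate user causes at most one such failure. By symmetry, the probability of misidentifying user 1 is at most
$$P(1\text{ is not isolated})+2P(1\text{ is not accurate})\to0.$$
Reading the identified trace at time $k$ adds at most $a_n$ to the error probability. ∎

### B. Noise of Finite Range

Call a tape *finite-range* if there are an integer $M$ and a secret random variable $W$ such that, conditionally on $W$:

- the tape is $M$-dependent;
- its law is invariant under a shift by $M$;
- $P(F_1\ne\mathrm{id}\mid W)<1/2$.

The integer $M$ may depend on $n$. For $a_n<1/2$, this class contains the mechanism of [1] and its variant that redraws $R_u$ independently every $M$ samples.

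**Theorem 4.** Consider model (M) with all $|E|-r$ transition parameters free, and let $m=\infty$. Under any finite-range tape, the adversary identifies every user with probability one, for every $n$. In particular, user 1 has no privacy if $a_n\to0$.

*Proof.* Condition on a user's $T$ and $W$. The sequence $Z(1),Z(1+M),\dots$ is stationary and ergodic, since it is a function of two independent mixing processes. The adversary therefore learns the matrices
$$C_t(i,j)=\mathrm{Cov}\big(\mathbf 1_{\{Z(1)=i\}},\mathbf 1_{\{Z(1+Mt)=j\}}\big).$$
Put $K(x,z)=P(F_1(x)=z\mid W)$. This matrix is strictly diagonally dominant and hence invertible. For $t\ge2$, finite dependence gives
$$C_t=K^{\top}\operatorname{diag}(\pi)\,(T-T^\infty)^{Mt}K.$$
The poles of the rational matrix function $\sum_{t\ge2}C_tz^t$ are thus the reciprocals of the nonzero eigenvalues of $(T-T^\infty)^M$. The adversary learns this set of eigenvalues. Each such set is compatible with only finitely many characteristic polynomials of $T$.

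It remains to show that every characteristic polynomial has probability zero. An irreducible aperiodic graph with $r\ge2$ has simple cycles of two different lengths. Given a simple cycle of length $c$, choose one outgoing edge at each vertex so that every path leads into that cycle. The resulting deterministic matrix is a limit of admissible matrices and has characteristic polynomial $x^{r-c}(x^c-1)$.

The characteristic polynomial is therefore a nonconstant polynomial function of the transition parameters, and its level sets are Lebesgue null. Almost surely, the $n$ users have distinct sets of eigenvalues, and these sets identify their traces. ∎

## VI. Discussion

### A. The $r$-State I.I.D. Model

For $r\ge3$, the symmetric channel already fails on i.i.d. data. Let $\mathbf p_u$ be the user's distribution and $\mathbf u$ the uniform distribution. The limiting output frequencies $\mathbf q_u$ satisfy
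$$\mathbf q_u-\mathbf u=\Big(1-\frac{rR_u}{r-1}\Big)(\mathbf p_u-\mathbf u).$$
For small noise, they reveal the direction of $\mathbf p_u-\mathbf u$. When $r\ge3$, these directions are almost surely distinct, so a sufficiently large $m(n)$ identifies all users with probability tending to one.

Hence [1, Theorem 2] does not hold for arbitrary $m$ as stated. The two-state theorem of [1] is unaffected. Theorem 1 above shows that the claimed threshold $n^{-1/(r-1)}$ is attained once the noise is changed.

### B. Limitations

Neither tape depends on the model, but choosing a sufficient level $a_n$ requires an upper bound on $d$. As with the noise in [1], the output may contain transitions that the source graph forbids.

The burst tape is explicit. The tape of Theorem 2 is an asymptotic construction, and we do not claim that it is practical. We have not determined whether $na_n^d\to\infty$ suffices in model (H), or whether the positivity assumption can be removed.

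## VII. Conclusions

Noise drawn before any data are seen can protect sources with memory against unlimited statistical matching. For the Markov and positive hidden Markov families considered here, it attains the noise exponent $1/d$, and no per-user mechanism does better. For Markov chains it attains the optimal order. When all transition probabilities are free, the noise cannot have finite range, so redrawing a single noise rate does not suffice at any fixed period.

## Appendix A: Proof of Lemma 1

*Coordinates on the profiles.* Choose $d$ words whose probabilities have independent gradients at some point, and let $\psi(\theta)\in\mathbb R^d$ list these probabilities. By analyticity, $\psi$ has rank $d$ outside a null set. Near each point of rank $d$, complete it to smooth coordinates $(z,z')$ on a box, with $z=\psi(\theta)$. Countably many such boxes cover almost all profiles, so $\psi(\theta)$ has a density.

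By maximality of $d$, every $p_x$ has derivative zero in $z'$ on such a box. The trace law at $(z,z')$ is therefore also generated by $T(z,z'_0)$, for a fixed $z'_0$. This matrix is locally Lipschitz in $z$.

Fix $\epsilon>0$. Finitely many compact boxes cover profile probability at least $1-\epsilon$. We may assume $\rho_n\le1$. Subdividing the $z$ coordinates partitions the union of these boxes into at most $C\rho_n^{-d}$ cells. Within each cell, the trace laws are generated by matrices at mutual distance at most $\rho_n$, all lying in one compact admissible set that does not depend on $n$.

*Hiding in a cell.* Fix an integer $N$. At most $CN\rho_n^{-d}$ users lie in cells with fewer than $N$ users. By symmetry, user 1 shares a cell with at least $N-1$ others with probability at least $1-\epsilon-o(1)$. Condition on such profiles, and call these other users $2,\dots,N$.

Let $\mathcal Z$ be the multiset $\{Z_1,\dots,Z_N\}$. The observation $\mathbf Y$ can be generated from $\mathcal Z$ and independent randomness, so it suffices to bound $I(X_1(k);\mathcal Z)$.

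By hypothesis, $Z_2,\dots,Z_N$ can be coupled with independent copies of $Z_1$, independently of user 1, so that the new multiset $\mathcal Z'$ differs from $\mathcal Z$ with probability $\delta=o(1)$. This holds uniformly over the profiles under consideration. Conditioning on the indicator of disagreement gives
$$|H(X_1(k)\mid\mathcal Z)-H(X_1(k)\mid\mathcal Z')|\le h_2(\delta)+\delta\log r=o(1),$$
where $h_2$ is binary entropy.

Realize $\mathcal Z'$ from $N$ i.i.d. pairs $(X'_u(k),Z'_u)$, the first being user 1's. Its conditional law depends on $(X'_u(k))_{u\le N}$ only through the symbol counts. By independence and symmetry,
$$N\,I(X_1(k);\mathcal Z')\le I\big((X'_u(k))_{u\le N};\mathcal Z'\big)\le r\log(N+1).$$
Therefore
$$\limsup_n\ \sup_kI(X_1(k);\mathbf Y\mid\boldsymbol\theta)\le\epsilon\log r+\frac{r\log(N+1)}N.$$
Let $N\to\infty$ and $\epsilon\to0$. ∎

## Appendix B: Proof of Lemma 2

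Put $H=T'-T$. Fix $s$, and now write $T$ for the matrix at that point of the segment. We work on the set $B_0$ of nonzero columns, which is the support of $\pi$. The reversed matrix
$$\hat T(v,x)=\pi(x)T(x,v)/\pi(v)$$
also satisfies $\hat T(v,x)\ge\gamma\pi(x)$. Let $\bar P$ be the law of the two-sided stationary chain.

*Splicing.* For a signed measure $f$ on $B_0^{[-p,p]}$, let $\operatorname{Ext}f$ be its extension to $\mathbb Z$, obtained by running $T$ to the right and $\hat T$ to the left. Extension preserves norm and mass. Fix an integer $h$ such that
$$2(\gamma h)^{-1/2}+2(1-\gamma)^{2h}\le\tfrac12.$$
For $h\le i,j<2h$, let $I=[-p-i,p+j]$, and let $f_I$ be the marginal of $\operatorname{Ext}f$ on $I$. Define
$$\operatorname{Spl}f=\frac1{h^2}\sum_{i,j}f_I\otimes\bar P_{I^c}.$$
Each summand results from overwriting the stationary chain on $I$ with the signed measure $f_I$. We claim that
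$$\operatorname{Ext}f-\operatorname{Spl}f=\operatorname{Ext}f',\qquad\|f'\|\le\tfrac12\|f\|,\tag{9}$$
for a signed measure $f'$ of mass zero on the window $[-p-2h,p+2h]$.

Both terms on the left have the same mass, and both continue by $T$ and $\hat T$ outside this window. This gives the stated form. By linearity, it suffices to prove the norm bound for a point mass $f$.

Replacing $\bar P_{I^c}$ by the product of its left and right marginals costs at most $2(1-\gamma)^{2h}$. After this replacement, the average over $i,j$ factors into a left part and a right part. Relative to the uninterrupted forward chain, the right part has density
$$\frac1h\sum_{j=h}^{2h-1}\frac{\pi(x_{p+j+1})}{T(x_{p+j},x_{p+j+1})}.$$
Each summand lies in $[0,1/\gamma]$ and has conditional mean one given the past. The centered summands are thus martingale differences of variance at most $1/\gamma$. The density is within $(\gamma h)^{-1/2}$ of one in $L^1$. The same argument with $\hat T$ handles the left part, which proves (9).

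*The derivative.* Let
$$f_0(x_{-1},x_0,x_1)=\pi(x_{-1})H(x_{-1},x_0)T(x_0,x_1).$$
This measure has mass zero and norm at most $\|H\|$. Iterating (9) gives
$$\operatorname{Ext}f_0=\sum_{j<q}\operatorname{Spl}f_j+\operatorname{Ext}f_q,\qquad\|f_j\|\le2^{-j}\|H\|.\tag{10}$$

Differentiating $\pi T=\pi$ gives $d\pi/ds=\sum_{j\ge0}\pi HT^j$. By the product rule, $dP_s/ds$ is the sum, over $t\le\ell$, of the marginal on $[1,\ell]$ of $\operatorname{Ext}f_0$ translated by $t$. The terms with $t\le-q$ have total norm $O((1-\gamma)^q\|H\|)$.

Apply (10) to the remaining $\ell+q$ terms. On $[1,\ell]$, each translated $\operatorname{Spl}f_j$ is the action on $P_s$ of a signed measure on masks, obtained by restricting its overwrites to that interval. Let $\Delta_s$ be the sum of these measures. It has mass zero, width $O(q)$, and norm at most $2(\ell+q)\|H\|$. Moreover,
$$\|dP_s/ds-\Delta_sP_s\|\le C\ell e^{-q/C}.$$

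*A common basis.* For fixed $B_0$, the entries of $\Delta_s$ are fixed polynomials in the entries of $(T,\hat T,\pi,H)$. Their degree is $O(q^2)$, since each of the $q$ iterations multiplies by probabilities on a window of length $O(q)$. There are at most $4|B|^2$ variables and at most $2^{|B|}$ choices of $B_0$. Hence all possible $\Delta_s$ together span a space of dimension at most $q^C$.

Every element of this space has mass zero and width $O(q)$. Take an Auerbach basis. By the Jordan decomposition, each basis vector equals $\frac12(G^+-G^-)$ for two probability measures of width $O(q)$. Let $G_1,\dots,G_D$ list these probability measures. Expanding $\Delta_s$ gives coefficients with sum zero and absolute values at most $\|\Delta_s\|$. They are continuous in $s$, because $\pi$ and $\hat T$ are. ∎

## Appendix C: Proof of Lemma 4

Translate $S$ so that its endpoints are $1$ and $p=\langle S\rangle$, and put $f_b=0$ for $b\notin S$. Let $\tilde T=T^{q+1}-T^\infty$, so that $\|\tilde T\|\le2(1-\gamma)^q$. Consider complex variables with
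$$|z_b|\le\tfrac14,\qquad|\zeta_b|\le R:=\frac1{40(1-\gamma)^q}.$$
For large $\ell$ we have $R>1$. Define
$$A_b(v,v')=\sum_{u\in\Omega}(K_wP_T^{v,v'})(u)\,\big(1+z_bf_b(u)\big),$$
$$\Xi_j=\pi A_1(T^\infty+\zeta_1\tilde T)A_2\cdots(T^\infty+\zeta_{j-1}\tilde T)A_j\mathbf 1,\qquad\Xi_0=1.$$
When all $\zeta_b=1$, we have $\Xi_p=\mathbb E\prod_b(1+z_bf_b(U_b))$. The required cumulant is then the coefficient of $\prod_{b\in S}z_b$ in $\log\Xi_p$.

Expanding according to the last occurrence of $T^\infty$ gives
$$\Xi_j=\sum_{i=0}^{j-1}\Xi_i\,B_{ij},\qquad B_{ij}=\pi A_{i+1}(\zeta_{i+1}\tilde T)\cdots(\zeta_{j-1}\tilde T)A_j\mathbf 1.$$
Here $\|A_b\|\le5/4$ and $\|\zeta_b\tilde T\|\le1/20$. Consequently $|B_{ij}|\le\frac54\,16^{-(j-i-1)}$. Also, $|B_{j-1,j}-1|\le1/4$.

If all earlier ratios $\Xi_i/\Xi_{i-1}$ are within $1/2$ of one, then
$$\Big|\frac{\Xi_j}{\Xi_{j-1}}-1\Big|\le\frac14+\frac54\sum_{t\ge1}8^{-t}=\frac37<\frac12.$$
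By induction, $\log\Xi_p$ is analytic on the whole polydisc and has modulus at most $p$. By Cauchy's estimate, its coefficient $c(\zeta)$ of $\prod_{b\in S}z_b$ satisfies $|c(\zeta)|\le p4^p$.

If some $\zeta_b$ is zero, then $\Xi_p$ factors into a function of $z_1,\dots,z_b$ and a function of $z_{b+1},\dots,z_p$. Since $S$ contains both $1$ and $p$, this forces $c(\zeta)=0$. Applying Schwarz's lemma in each of the $p-1$ variables gives
$$|c(1,\dots,1)|\le p4^pR^{-(p-1)}\le(64/R)^{p-1}=\varepsilon^{p-1}.\qquad∎$$

## References

[1] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019. Numbering refers to arXiv:1710.00197.

[2] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 11, 2017. arXiv:1610.05210.

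[3] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108.

[4] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404.

[5] B. Guan, N. Takbiri, D. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Superstring-based sequence obfuscation to thwart pattern matching attacks," arXiv:2108.12336.

[6] Y. Kawamoto and T. Murakami, "Local obfuscation mechanisms for hiding probability distributions," arXiv:1812.00939.

[7] J. Geumlek and K. Chaudhuri, "Profile-based privacy for locally private computations," arXiv:1903.09084.

[8] E. Nekouei, H. Sandberg, M. Skoglund, and K. H. Johansson, "A model randomization approach to statistical parameter privacy," arXiv:2105.10664.

[9] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb, "Perfect privacy and strong stationary times for Markovian sources," arXiv:2601.16857.

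[10] A. Benvenuti and M. Hale, "Differential privacy for Markov chain state trajectories," arXiv:2608.08341.

[11] E. Gassiat, S. Le Corff, and L. Lehéricy, "Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space," arXiv:1902.01070.

[12] M. P. Forsström, N. Gantert, and J. E. Steif, "Poisson representable processes," arXiv:2401.13412.

[13] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Springer, 1977.
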